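# Limits on Enclosing the United Solution Set of Interval Sylvester Matrix Equations with Diagonal Midpoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cubic-cost methods of Dehghani-Madiseh and Hladík for the interval equation $\mathbf AX\mathbf B+\mathbf CX\mathbf D=\mathbf F$ first diagonalize the midpoints of the four coefficients. We study how tightly the resulting system can be enclosed, for real intervals and an $m$-by-$n$ unknown with $n\le m$. For $\mathbf Ax=\mathbf b$, a diagonal midpoint makes the exact hull easy to compute. We prove that for $\mathbf AX-X\mathbf D=\mathbf F$, enclosing the solution set within an entrywise factor $1.001^n$ of the hull is NP-hard. This holds even if the midpoints are diagonal, the midpoint operator has condition number at most $1+\varepsilon$, $m\le n^{1+\varepsilon}$, and the radii are arbitrarily small and strictly upper triangular. For generalized equations with diagonal midpoints, a nonsingular midpoint operator and strictly upper triangular radii, we give a polynomial-time method with factor $(3m^2)^n$. On this class the exponent is thus determined up to a logarithmic factor. Finally, if the diagonal entries of $A^c$ all lie on one side of those of $D^c$ and the Krawczyk iteration converges, then its limit has factor $O(\sqrt n)$, and this order is attained.

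**Keywords:** Interval arithmetic; Generalized Sylvester matrix equation; Krawczyk operator; Overestimation; NP-hardness.

## 1 Introduction

Suppose we want to decouple the differential equations
$$\dot x=Ax+Fy,\qquad \dot y=Dy$$
by the substitution $\tilde x=x+Xy$. This succeeds exactly when $AX-XD=F$. If the coefficients are known only to lie in intervals, we arrive at the interval Sylvester matrix equation
$$\mathbf AX-X\mathbf D=\mathbf F. \tag{1}$$
It is the case $\mathbf B=I$, $\mathbf C=-I$ of the interval generalized Sylvester matrix equation
$$\mathbf AX\mathbf B+\mathbf CX\mathbf D=\mathbf F, \tag{2}$$
in which $\mathbf A,\mathbf C$ have order $m$ and $\mathbf B,\mathbf D$ have order $n$.

Enclosures for (1) were studied by Seif et al. [12]. Frommer and Hashemi [3] combined the Krawczyk operator with diagonalization to verify solutions of point Sylvester equations, and Hashemi and Dehghan [4] treated the interval Lyapunov equation. Dehghani-Madiseh and Hladík [2] obtained two methods for (2) that cost $O(m^3+n^3)$ operations per iteration. Under a simultaneous diagonalization assumption, both pass to a system with
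$$A^c=\operatorname{Diag}(a),\quad B^c=\operatorname{Diag}(b),\quad C^c=\operatorname{Diag}(c),\quad D^c=\operatorname{Diag}(d), \tag{3}$$
and then enclose its solution set.

There is good reason to hope that this second stage could be made exact. For a general interval linear system, computing the hull is NP-hard [11], and so is computing enclosures with bounded overestimation [8]. But for a regular system with diagonal midpoint, the Hansen–Bliek–Rohn formula gives the hull [9, 10]. Hladík [6] extended this bound, as an enclosure, to parametric systems.

The hardness results [8, 11] rely on nondiagonal midpoints. The closest construction that applies under (3) is the embedding of a bilinear form, used by Kosheleva et al. [7] for products of three interval matrices. It adapts to show that the *exact* hull of (1) is NP-hard; see Example 3.2. However, the range of a bilinear form over a cube can be approximated within a constant factor [1], so this leaves room for very good enclosures.

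In this work we show that, unless P = NP, every polynomial-time replacement for the second stage of [2] overestimates exponentially in the worst case (Theorem 2.2). The hard systems need no preconditioning, their midpoint operator is almost perfectly conditioned, and their Krawczyk iteration matrix is nilpotent. We also give a method for strictly triangular radii, a class containing the hard systems, whose factor matches the lower bound up to a logarithm in the exponent (Theorems 2.3 and 2.4). To our knowledge, neither bound was known.

**Notation.** Intervals are real and printed in boldface. We write $A^c$ and $A^\Delta$ for the midpoint and radius of $\mathbf A=\langle A^c,A^\Delta\rangle$, and $\operatorname{mag}(\mathbf A)=|A^c|+A^\Delta$. Absolute values, inequalities and the division $./$ are entrywise. The unit vectors are $e_1,e_2,\dots$, the imaginary unit is $\mathrm i$, and $[z^k]f$ is the $k$th Taylor coefficient of $f$ at zero. Complexity statements refer to rational data in binary encoding.

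Section 2 analyses the Krawczyk enclosure, proves the lower bound and presents the new method. Section 3 gives two examples, and Section 4 concludes.

## 2 Bounds on the overestimation of the united solution set

### 2.1 The united solution set and the Krawczyk enclosure

Throughout, we assume (3) and that $S=ab^\top+cd^\top$ has no zero entry. The midpoint system then has the solution $\tilde X=F^c./S$. For equation (1) we have $S_{ij}=a_i-d_j$.

**Definition 2.1.** The united solution set $\Xi$ of (2) consists of all $X$ satisfying $AXB+CXD=F$ for some $A\in\mathbf A$, $B\in\mathbf B$, $C\in\mathbf C$, $D\in\mathbf D$, $F\in\mathbf F$. If $\Xi$ is bounded, its hull $\mathbf H$ is the smallest interval matrix containing it. An enclosure $\mathbf X\supseteq\Xi$ has *overestimation factor* $\alpha$ if $X^\Delta\le\alpha H^\Delta$.

For equation (1), put
$$\mathcal K(X)=(A^\Delta X+XD^\Delta)./|S|.$$
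The modified Krawczyk test of [2] accepts $\langle\tilde X,R\rangle$ when $R>F^\Delta./|S|+\mathcal K(|\tilde X|+R)$. Such an $R\ge 0$ exists exactly when the spectral radius $\varrho(\mathcal K)$ is less than one. In that case the infimum of the accepted radii is the solution $R^*$ of
$$R^*=F^\Delta./|S|+\mathcal K(|\tilde X|+R^*). \tag{4}$$
Every $X\in\Xi$ satisfies $|X-\tilde X|\le F^\Delta./|S|+\mathcal K(|\tilde X|+|X-\tilde X|)$, and hence $|X-\tilde X|\le R^*$. Applied with $\mathbf F=0$, this also shows that every point equation in (1) is uniquely solvable. We call $\langle\tilde X,R^*\rangle$ the *Krawczyk enclosure*.

**Theorem 2.1.** *Consider (1) with diagonal midpoints and $\varrho(\mathcal K)<1$. If all the numbers $a_i-d_j$ have the same sign, then the Krawczyk enclosure has overestimation factor $2+2\sqrt{2\min\{m,n\}}$.*

**Proof.** By transposing and negating the equation if necessary, we may assume $n\le m$ and $S>0$. The operator
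$$\mathcal L(X)=(A^c-A^\Delta)X-X(D^c+D^\Delta)$$
has the inverse $F\mapsto\sum_{k\ge0}\mathcal K^k(F./S)$. So for fixed $(p,q)$ we can write $(\mathcal L^{-1}F)_{pq}=\sum t_{ij}F_{ij}$ with $t_{ij}\ge0$.

Choose $F\in\mathbf F$ with $|F|=\operatorname{mag}(\mathbf F)$. Put $T_{ij}=t_{ij}F_{ij}$ for $(i,j)\neq(p,q)$, and $T_{pq}=0$. Equation (4) says that $\mathcal L(|\tilde X|+R^*)=|F|$, whence
$$R^*_{pq}\le\sum_{i,j}|T_{ij}|+|t_{pq}F_{pq}-\tilde X_{pq}|. \tag{5}$$

For sign vectors $\xi,\zeta$, conjugate $A^c-A^\Delta$ by $\operatorname{Diag}(\xi)$ and $D^c+D^\Delta$ by $\operatorname{Diag}(\zeta)$. The results lie in $\mathbf A$ and $\mathbf D$, and the corresponding solution has
$$X_{pq}=t_{pq}F_{pq}+\xi_p\zeta_q\,\xi^\top T\zeta .$$
Averaging over all signs shows that $t_{pq}F_{pq}\in\mathbf H_{pq}$. Thus $|\xi^\top T\zeta|$ and the last term of (5) are each at most $2H^\Delta_{pq}$. Khintchine's inequality $\mathbb E|x^\top\zeta|\ge\|x\|_2/\sqrt2$ for uniformly random signs [13] gives
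$$\max_{\xi,\zeta}\xi^\top T\zeta\ \ge\ \mathbb E\|T\zeta\|_1\ \ge\ \frac1{\sqrt{2n}}\sum_{i,j}|T_{ij}|.$$
Substituting into (5) completes the proof. ∎

### 2.2 A lower bound for all polynomial-time methods

When $S$ has entries of both signs, their contributions to the solution can cancel. We use this cancellation to make a real equation evaluate a sum with complex weights.

A *network of length $L$* is an acyclic directed multigraph with a source and a sink, in which every node lies on a source–sink path and all such paths have $L$ arcs. We call its nodes *junctions* and its arcs *links*. Each link has type 0 or type 1.

Give each link a multiplier in $[-1,1]$, and let $s$ be the vector of multipliers. For a source–sink path $\pi$, let $s_\pi$ be the product of its multipliers and $h(\pi)$ the number of its links of type 1. Define
$$N(s)=\sum_\pi s_\pi\,\mathrm i^{\,h(\pi)} .$$
The *value* of the network is $\max_s|\operatorname{Re}N(s)|$. The next lemma encodes a maximum cut in this value and amplifies it by the standard device of multiplying independent copies.

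**Lemma 2.1.** *Let a multigraph without loops or isolated vertices have $M\ge1$ edges and maximum cut size $\kappa$. For every even $k\ge2$ we can construct, in time polynomial in $M$ and $k$, a network of length $3k$ with value*
$$\big(8(M^2+\kappa^2)\big)^{k/2}.$$
*It has at most $8Mk$ links and at most $4Mk$ junctions besides the source.*

**Proof.** A *double link* is a pair of parallel links, one of each type. We first build a block with a source, a sink, and one junction for each vertex and each edge of the multigraph. It has the following links:

- a double link from the source to each vertex;
- for each edge $e=uv$, a link of type 0 from $u$ to $e$ and a link of type 1 from $v$ to $e$;
- a double link from each edge to the sink.

There are at most $2M$ vertices, so the block has at most $8M$ links and at most $4M$ junctions besides its source.

Let $g(s)$ be the sum $N(s)$ for this block. It is affine in each multiplier, so $|g|$ attains its maximum at multipliers $\pm1$. A double link then contributes $\pm1\pm\mathrm i$, which is $1+\mathrm i$ times an arbitrary power of $\mathrm i$. Since $(1+\mathrm i)^2=2\mathrm i$, we get
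$$g=2\sum_{e=uv}\xi_e,\qquad \xi_e=y_e(\pm x_u\pm\mathrm i x_v),$$
where the signs and the numbers $x_v,y_e\in\{\pm1,\pm\mathrm i\}$ can be chosen freely.

Partition the vertices according to whether $x_v$ is real, and let this cut have size $c$. If $e$ is cut, $\xi_e$ ranges over $\{0,\pm2,\pm2\mathrm i\}$. Otherwise it ranges over $\{\pm1\pm\mathrm i\}$. Thus the absolute values of the real and imaginary parts of $\sum\xi_e$ are each at most $M+c$, and add up to at most $2M$. Hence
$$|g|^2\le4\big((M+c)^2+(M-c)^2\big)\le 8(M^2+\kappa^2).$$
A maximum cut attains both of the conjugate values $g=2(M+\kappa)\pm2\mathrm i(M-\kappa)$.

Now join $k$ blocks in series, identifying the sink of each with the source of the next. Then $N$ is the product of $k$ independent copies of $g$. This gives the upper bound on the value, and alternating the two conjugate values attains it. ∎

**Lemma 2.2.** *Let a network of length $L\ge1$ and rationals $0<\varepsilon\le1$, $r>0$ be given. Suppose the network has $m_1$ links and $m_0$ junctions besides the source, and put $n=2L+2$ and $m=n+3m_1+m_0$. In polynomial time we can construct a rational $\eta>0$, independent of $r$, and a system (1) with the following properties:*

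*(i) $D^c=0$, and $A^c$ is diagonal with $1\le|a_i|\le1+\varepsilon$;*

*(ii) $A^\Delta$ and $D^\Delta$ are strictly upper triangular with entries in $\{0,r\}$;*

*(iii) $\mathbf F$ is the point matrix $e_me_1^\top$.*

*Moreover, $H^\Delta_{1n}/(\eta r^{4n-6})$ differs from the value of the network by at most $1$.*

**Proof.** Put $K=L+1=n/2$ and $\theta_j=1+\varepsilon j/(K+1)$ for $j=1,\dots,K$. The parameters $\lambda_1,\dots,\lambda_K$ and $\eta$ will be chosen below.

*The system.* We form a labelled digraph on $m$ vertices. It starts with a path $1\to2\to\dots\to n$ carrying the labels
$$\theta_1+\eta\lambda_1,\ -\theta_1,\ \dots,\ \theta_K+\eta\lambda_K,\ -\theta_K .$$
Vertex $n$ serves as the source of the network, and every other junction gets the label $1$. Each link of type $t$ is subdivided by three new vertices labelled $1+t\varepsilon$, $-(1+t\varepsilon)$ and $-1$. We number the vertices in topological order, so that the sink is $m$.

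Let $a_i$ be the label of vertex $i$. Put $A^\Delta_{ik}=r$ for each arc $i\to k$, and $D^\Delta_{j-1,j}=r$ for $j=2,\dots,n$. All other radii are zero, $D^c=0$ and $\mathbf F=e_me_1^\top$.

*The entry $X_{1n}$.* The columns of a solution satisfy $Ax_1=e_m$ and $Ax_j=D_{j-1,j}x_{j-1}$. Therefore
$$X_{1n}=(A^{-n})_{1m}\prod_{j=2}^nD_{j-1,j},\qquad (A^{-n})_{1m}=[z^{n-1}]\big((A-zI)^{-1}\big)_{1m}.$$
Since $A$ is triangular, this resolvent entry is a sum over the paths from $1$ to $m$. Each arc $i\to k$ of a path contributes a factor $-A_{ik}$, and each vertex $i$ contributes $(a_i-z)^{-1}$.

Write $u=z^2$. The three inner vertices and the terminal junction of a link of type $t$ together contribute
$$w_t(u)=\frac1{(u-(1+t\varepsilon)^2)(u-1)} .$$
Its four arcs contribute $r^4$ times a multiplier that ranges over $[-1,1]$ independently of the other links. The initial path and $D$ supply another $2n-2$ factors from $[-r,r]$. With $f_h=w_0^{L-h}w_1^h$ we obtain
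$$X_{1n}=r^{4n-6}s_0\sum_\pi s_\pi\,\mu_{h(\pi)}(\eta), \tag{6}$$
where $s_0\in[-1,1]$ is also free, and
$$\mu_h(\eta)=[z^{2K-1}]\ f_h(z^2)\prod_{j=1}^K\frac1{(\theta_j+\eta\lambda_j-z)(-\theta_j-z)} . \tag{7}$$

*The choice of $\lambda$.* At $\eta=0$ the function in (7) is even, so $\mu_h(0)=0$. Differentiating it with respect to $\eta$ at $0$ multiplies it by $\sum_j\lambda_j(z+\theta_j)/(z^2-\theta_j^2)$. Only the odd part matters, and so
$$\mu_h'(0)=\sum_{j=1}^K\lambda_j\,\Phi\Big(f_h,\frac1{u-\theta_j^2}\Big),\qquad
\Phi(f,g)=[u^{K-1}]\frac{f(u)g(u)}{\prod_{l=1}^K(u-\theta_l^2)} .$$

The bilinear form $\Phi$ is nondegenerate on the $K$-dimensional space of power series modulo $u^K$. The functions $1/(u-\theta_j^2)$ form a basis of this space, because a nontrivial combination of them has a nonzero numerator of degree less than $K$.

The functions $f_0,\dots,f_L$ also form a basis. Indeed, multiplication by the invertible series $(u-1)^{2L}(u-(1+\varepsilon)^2)^L$ turns them into the polynomials $(u-1)^h(u-(1+\varepsilon)^2)^{L-h}$, which are linearly independent and have degree $K-1$.

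Consequently the equations
$$\mu_h'(0)=\operatorname{Re}\mathrm i^{\,h},\qquad h=0,\dots,L,$$
form a nonsingular rational linear system for $\lambda$. We set it up and solve it in polynomial time.

*The choice of $\eta$.* Let $\Lambda=\max\{1,|\lambda_1|,\dots,|\lambda_K|\}$. The function in (7) is the reciprocal of a product of $n+4L\le3n$ factors $a_i-z$. Each has modulus at least $1/4$ for complex $|z|\le1/2$ and $|\eta|\le1/(4\Lambda)$. Cauchy's estimate in $z$ gives $|\mu_h(\eta)|\le2^{7n}$ on this disc. Cauchy's estimate in $\eta$ then gives
$$|\mu_h(\eta)-\eta\operatorname{Re}\mathrm i^{\,h}|\le2^{7n+5}\Lambda^2|\eta|^2\qquad\text{for }|\eta|\le 1/(8\Lambda).$$

Take $\eta=\varepsilon\,2^{-(m+7n+5)}\Lambda^{-2}$. Then $|\eta\lambda_j|\le\varepsilon/(K+1)$, so (i) holds. There are at most $2^m$ paths, so the sum in (6) differs from $\eta\operatorname{Re}N(s)$ by at most $\eta$. The range of $X_{1n}$ is symmetric about zero because of $s_0$, and the last assertion follows. ∎

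We use Håstad's theorem [5]: for every constant $\gamma<17/16$, it is NP-hard to approximate the maximum cut size of a multigraph within the factor $\gamma$.

**Theorem 2.2.** *Fix rationals $0<\varepsilon\le1$ and $r>0$. Unless P = NP, no polynomial-time algorithm encloses $\Xi$ with overestimation factor $1.001^n$ for all systems (1) that satisfy $n\le m\le n^{1+\varepsilon}$ and conditions (i)–(iii) of Lemma 2.2.*

**Proof.** We exclude even the factor $\alpha=2\cdot1.001^n$ for the single entry $(1,n)$. Given a multigraph as in Lemma 2.1, take $k=400(6M)^{\lceil1/\varepsilon\rceil}$ and apply both lemmas. The resulting system has $n=6k+2$ and
$$n\le m\le n+28Mk\le6Mn\le n^{1+\varepsilon}.$$

Suppose an algorithm returns a radius $R$ with $H^\Delta_{1n}\le R\le\alpha H^\Delta_{1n}$. Put $\Omega=(8(M^2+\kappa^2))^{k/2}$ and $y=1+R/(\eta r^{4n-6})$. Then
$$\Omega\le y\le1+\alpha(\Omega+1)\le2\alpha\Omega .$$
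Compute the largest integer $\kappa'\in[0,M]$ with $(8(M^2+\kappa'^2))^{k/2}\le y$. Clearly $\kappa'\ge\kappa$. Since $k\ge400$,
$$\frac{M^2+\kappa'^2}{M^2+\kappa^2}\le(2\alpha)^{2/k}\le2^{0.01}\cdot1.001^{12.01}<1.02 .$$
A maximum cut contains at least half of the edges, so $\kappa'^2\le0.02M^2+1.02\kappa^2\le1.1\kappa^2$. Thus $\kappa\le\kappa'\le1.05\kappa$, and Håstad's theorem yields P = NP. ∎

For these systems $\varrho(\mathcal K)=0$, and the midpoint operator $X\mapsto A^cX$ has condition number at most $1+\varepsilon$. If the signs of the $a_i$ were all equal, Theorem 2.1 would apply to them.

**Remark 2.1.** Multiplying all radii by $1.0002$ multiplies $H^\Delta_{1n}$ by $1.0002^{4n-6}\le1.001^n$. So it is also NP-hard to find an enclosure that lies within the hull of the system whose radii are larger by $0.02\%$.

**Remark 2.2.** The experiments in [2] compare sums of radii. The lower bound holds for this measure too, provided $r$ may be large. In our systems, each entry other than $X_{1n}$ is homogeneous of degree at most $4n-7$ in the off-diagonal entries of $A$ and $D$. At $r=1$ its modulus is at most $2^{mn}$, since $\|A^{-1}\|_\infty\le2^m$. For $r=mn2^{mn}/\eta$ we therefore have $\sum_{i,j}H^\Delta_{ij}\le2H^\Delta_{1n}$. A factor $1.001^n$ for the sum would then give the factor $\alpha$ excluded in the proof.

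### 2.3 An enclosure method for triangular radii

We now show that the exponent in Theorem 2.2 is nearly the right one for its class.

**Triangularity assumption.** In this subsection we consider (2), assuming (3) and that $A^\Delta,B^\Delta,C^\Delta,D^\Delta$ are strictly upper triangular. The matrix $\mathbf F$ is arbitrary. Every point equation is uniquely solvable by substitution. Transposing the equation and reversing the order of the indices preserves the assumptions, so we take $n\le m$.

**Expansion along paths.** Choose $\tau\in\{0,\dots,n\}$ such that all $w_j=b_j+\tau d_j$ are nonzero. This is possible because $(b_j,d_j)\ne(0,0)$. Put
$$z_j=d_j/w_j,\qquad \chi(z)=\prod_{j=1}^n(z-z_j),\qquad \mathcal R=\mathbb R[z]/(\chi).$$
We identify an element of $\mathcal R$ with its coefficient vector in $\mathbb R^n$. The $z_j$ need not be distinct.

For $B\in\mathbf B$ and $D\in\mathbf D$, let $W=B+\tau D$ and $Z=DW^{-1}$. The characteristic polynomial of $Z$ is always $\chi$, so elements of $\mathcal R$ can be evaluated at $Z$. The point equation becomes
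$$AX(I-\tau Z)+CXZ=FW^{-1}. \tag{8}$$
The polynomial $\ell_i(z)=a_i(1-\tau z)+c_iz$ is invertible in $\mathcal R$, since $\ell_i(z_j)=S_{ij}/w_j\ne0$.

On the vertex set $\{1,\dots,m\}$, draw two arcs from $i$ to $k$ for every $i<k$. Their weights $\varphi_e\in\mathcal R$ are
$$-A^\Delta_{ik}(1-\tau z)/\ell_i\qquad\text{and}\qquad-C^\Delta_{ik}z/\ell_i .$$
Choosing $A$ and $C$ amounts to choosing a multiplier $s_e\in[-1,1]$ for each arc. Let $s_\pi$ and $\varphi_\pi$ denote products along a path $\pi$, and put
$$P_{uv}(s)=\sum_{\pi:u\to v}s_\pi\varphi_\pi,\qquad P_{uu}=1 .$$
Back substitution in the rows of (8) gives
$$X_{pq}=\sum_{v\ge p}\sum_{j\le q}F_{vj}\Big(W^{-1}\big(P_{pv}(s)/\ell_v\big)(Z)\Big)_{jq}. \tag{9}$$

To expand in $B$ and $D$, fix $j$ and let $Y$ have the rows $e_j^\top W^{-1}Z^k$, $k=0,\dots,n-1$. Then $YW-JYD=e_1e_j^\top$, where $J$ is the lower shift matrix. Its columns therefore satisfy
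$$(w_lI-d_lJ)\,y_l=\delta_{jl}e_1-\sum_{k<l}\big(B_{kl}I+D_{kl}(\tau I-J)\big)y_k .$$
On $\{1,\dots,n\}$, draw two arcs from $k$ to $l$ for every $k<l$. They carry the matrices $E_e$ given by
$$-B^\Delta_{kl}(w_lI-d_lJ)^{-1}\qquad\text{and}\qquad -D^\Delta_{kl}(w_lI-d_lJ)^{-1}(\tau I-J),$$
and multipliers $g_e\in[-1,1]$ that describe the choice of $B$ and $D$. Then $y_q=\sum_{\sigma:j\to q}g_\sigma y_\sigma$, where $y_\sigma$ results from applying the matrices along $\sigma$ successively to $(w_jI-d_jJ)^{-1}e_1$.

With the linear functionals $\psi_{v,\sigma}(P)=y_\sigma^\top(P/\ell_v)$ on $\mathcal R$, equation (9) reads
$$X_{pq}=\sum_{v\ge p}\sum_{j\le q}\sum_{\sigma:j\to q}F_{vj}\,g_\sigma\,\psi_{v,\sigma}\big(P_{pv}(s)\big). \tag{10}$$
The term with $(v,j)=(p,q)$ equals $F_{pq}/S_{pq}$.

There are only $3^{q-1}$ paths $\sigma$ ending at $q$, but the number of paths in $P_{pv}$ can be exponential in $m$. We replace the latter by $m^{O(n)}$ choices of $s$, dealing with one root of $\chi$ at a time.

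**Test lists.** Fix $t\in\{1,\dots,n\}$ and a vertex $v$. Put $s^t_e=\operatorname{sgn}\varphi_e(z_t)$, and for $u\le v$ let
$$G^t_{uv}=P_{uv}(s^t),\qquad \gamma_u=G^t_{uv}(z_t)=\sum_{\pi:u\to v}|\varphi_\pi(z_t)| .$$
For an arc $e:u\to u'$ with $u'\le v$, define
$$\beta_e=\varphi_e(z_t)\gamma_{u'}/\gamma_u,\qquad Q^t_{ev}=\varphi_eG^t_{u'v}-\beta_eG^t_{uv},$$
with $\beta_e=0$ if $\gamma_u=0$. Summing over the arcs leaving $u<v$, we have $\gamma_u=\sum_e|\varphi_e(z_t)|\gamma_{u'}$. Hence
$$\sum_{e\text{ leaving }u}|\beta_e|\le1,\qquad Q^t_{ev}(z_t)=0. \tag{11}$$

For fixed $p$ and $v\ge p$, define lists of elements of $\mathcal R$ recursively. The list $\mathcal P_{n+1}(v)$ is empty. The list $\mathcal P_t(v)$ consists of $G^t_{pv}$ and all products
$$Q^t_{ev}P,\qquad e:u\to u',\quad p\le u<u'\le v,\quad P\in\mathcal P_{t+1}(u).$$

**Lemma 2.3.** *The list $\mathcal P_1(v)$ has at most $m^{2n-2}$ members. Each equals $P_{pv}(s)$ for some multipliers $s_e\in[-1,1]$. Every linear functional $\psi$ on $\mathcal R$ satisfies*
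$$\sum_{\pi:p\to v}|\psi(\varphi_\pi)|\le\sum_{P\in\mathcal P_1(v)}|\psi(P)|. \tag{12}$$

**Proof.** There are $m(m-1)$ arcs, so downward induction gives $|\mathcal P_t(v)|\le m^{2(n-t)}$.

For the second assertion, let $e$ leave $u$. Then $Q^t_{ev}=P_{uv}(s')$, where

- $s'_e=1-\beta_es^t_e=1-|\beta_e|$;
- $s'_{e'}=-\beta_es^t_{e'}$ on the other arcs $e'$ leaving $u$;
- $s'=s^t$ elsewhere.

These multipliers lie in $[-1,1]$. Moreover, $P_{pu}(s)P_{uv}(s')=P_{pv}(s'')$, where $s''$ agrees with $s$ on arcs with head at most $u$, agrees with $s'$ on arcs with tail at least $u$, and vanishes on all other arcs. The assertion follows by induction.

For (12), we prove by downward induction that the inequality holds with $\mathcal P_t(v)$ whenever $\psi$ vanishes on all multiples of $\chi_t=\prod_{j\ge t}(z-z_j)$. For $t=n+1$ this forces $\psi=0$. For $t=1$ it is no restriction.

We use a telescoping sum of martingale type. Let $\pi$ have vertices $p=u_0,\dots,u_h=v$ and arcs $e(1),\dots,e(h)$. The elements
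$$\varphi_{e(1)}\cdots\varphi_{e(j)}\;G^t_{u_jv}\;\beta_{e(j+1)}\cdots\beta_{e(h)},\qquad j=0,\dots,h,$$
begin with $\beta_\pi G^t_{pv}$ and end with $\varphi_\pi$. Adding their consecutive differences gives
$$\varphi_\pi=\beta_\pi G^t_{pv}+\sum_{j=1}^h\varphi_{e(1)}\cdots\varphi_{e(j-1)}\;Q^t_{e(j)v}\;\beta_{e(j+1)}\cdots\beta_{e(h)} .$$
By (11), the products of the $|\beta_e|$ along all paths from any given vertex to $v$ add up to at most one. Apply $\psi$, take absolute values and sum over $\pi$. Grouping the terms by the arc $e(j)$ and the part of the path before it, we get
$$\sum_{\pi:p\to v}|\psi(\varphi_\pi)|\le|\psi(G^t_{pv})|+\sum_{\substack{e:u\to u'\\ p\le u<u'\le v}}\ \sum_{\pi':p\to u}|\psi(Q^t_{ev}\varphi_{\pi'})| .$$
Again by (11), $Q^t_{ev}$ is a multiple of $z-z_t$. So the functional $P\mapsto\psi(Q^t_{ev}P)$ vanishes on the multiples of $\chi_{t+1}$. Applying the induction hypothesis to each inner sum finishes the proof. ∎

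Put $\omega_{vj}=\operatorname{mag}(\mathbf F_{vj})$ for $(v,j)\ne(p,q)$, and $\omega_{pq}=F^\Delta_{pq}$. Consider the numbers
$$\omega_{vj}\,|\psi_{v,\sigma}(P)|,\qquad v\ge p,\quad j\le q,\quad\sigma:j\to q,\quad P\in\mathcal P_1(v). \tag{13}$$
There are at most $\nu=3^{n-1}m^{2n-1}$ of them. Let $\Theta_{pq}$ be the sum of their squares.

**Algorithm 1** (enclosure for diagonal midpoints and strictly upper triangular radii).

1. Compute $\tilde X=F^c./S$.
2. For each $(p,q)$, compute $\Theta_{pq}$ by (14) and (15) below.
3. Choose rationals $R_{pq}\ge0$ with $\nu\Theta_{pq}\le R_{pq}^2\le9\nu\Theta_{pq}$.
4. Output $\langle\tilde X,R\rangle$.

**Theorem 2.3.** *Let (2) have $n\le m$, diagonal midpoints with all $S_{ij}\ne0$, and strictly upper triangular $A^\Delta,B^\Delta,C^\Delta,D^\Delta$. Then Algorithm 1 encloses $\Xi$ with overestimation factor $(3m^2)^n$.*

**Proof.** Let $X\in\Xi$. By (10) and (12), $|X_{pq}-\tilde X_{pq}|$ is at most the sum of the numbers (13). By the Cauchy–Schwarz inequality, this sum is at most $\sqrt{\nu\Theta_{pq}}\le R_{pq}$. So the output is an enclosure.

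We claim that each number in (13) is at most $H^\Delta_{pq}$. For $(v,j)=(p,q)$ the only such number is $F^\Delta_{pq}/|S_{pq}|$, and it suffices to vary $F_{pq}$.

Otherwise, write $P=P_{pv}(s)$ by Lemma 2.3, and fix $F\in\mathbf F$ with $|F|=\operatorname{mag}(\mathbf F)$. Let all $g_e$ and $\xi_1,\dots,\xi_m$ be independent uniform signs. Replace $s_e$ by $\xi_u\xi_{u'}s_e$ on each arc $e:u\to u'$. This multiplies $P_{pv'}(s)$ by $\xi_p\xi_{v'}$ for every $v'$.

The sign products $\xi_p\xi_{v'}g_{\sigma'}$ belonging to different terms of (10) are orthonormal. All have mean zero except the one belonging to $F_{pq}$. Hence
$$F_{vj}\,\psi_{v,\sigma}(P)=\mathbb E\big[(X_{pq}-H^c_{pq})\,\xi_p\xi_vg_\sigma\big],$$
and the right-hand side has modulus at most $H^\Delta_{pq}$. This proves the claim.

It follows that $\Theta_{pq}\le\nu(H^\Delta_{pq})^2$, and so $R_{pq}\le3\nu H^\Delta_{pq}\le(3m^2)^nH^\Delta_{pq}$. ∎

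**Theorem 2.4.** *Algorithm 1 runs in time polynomial in $m$, $n$ and the bit length of the data.*

**Proof.** The elements $G^t_{uv}$ follow from $G^t_{vv}=1$ and $G^t_{uv}=\sum_{e:u\to u'}s^t_e\varphi_eG^t_{u'v}$, and they determine all $Q^t_{ev}$.

Neither the lists nor the paths need to be enumerated. Let $T(f)$ be the matrix of multiplication by $f$ in $\mathcal R$. Introduce the $n$-by-$n$ matrices $V_t(v)=\sum_{P\in\mathcal P_t(v)}PP^\top$ and $U_{jl}=\sum_{\sigma:j\to l}y_\sigma y_\sigma^\top$. Here $V_{n+1}(v)=0$, and $U_{jj}$ is given by the empty path. The remaining matrices satisfy
$$\begin{aligned}
V_t(v)&=G^t_{pv}(G^t_{pv})^\top+\sum_{\substack{e:u\to u'\\ p\le u<u'\le v}}T(Q^t_{ev})\,V_{t+1}(u)\,T(Q^t_{ev})^\top,\\
U_{jl}&=\sum_{\substack{e:k\to l\\ k\ge j}}E_eU_{jk}E_e^\top .
\end{aligned} \tag{14}$$
Finally,
$$\Theta_{pq}=\sum_{v\ge p}\sum_{j\le q}\omega_{vj}^2\operatorname{tr}\Big(U_{jq}\,T(1/\ell_v)\,V_1(v)\,T(1/\ell_v)^\top\Big). \tag{15}$$

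This takes polynomially many rational operations. Each recursion is linear, has depth at most $m+n$, and has polynomially many coefficients of polynomial bit length. Bringing these coefficients to a common denominator shows that all intermediate numbers have polynomial bit length. In step 3, either zero or a power of two is a valid choice. ∎

## 3 Examples

The following examples show that Theorem 2.1 needs its sign condition and gives the right order.

**Example 3.1.** Consider (1) with
$$\mathbf A=\begin{pmatrix}1&[-r,r]\\0&-1\end{pmatrix},\qquad
\mathbf D=\begin{pmatrix}0&[-r,r]\\0&0\end{pmatrix},\qquad
\mathbf F=\begin{pmatrix}0&0\\1&0\end{pmatrix}.$$
Every $A\in\mathbf A$ satisfies $A^2=I$, so $X_{12}=D_{12}(A^{-2})_{12}=0$. On the other hand, (4) gives $R^*_{12}=2r^2$. Thus the Krawczyk enclosure has no finite overestimation factor already for $m=n=2$. By Theorem 2.3, Algorithm 1 returns the radius zero for this entry.

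**Example 3.2.** Let $m=n=h+1$, $A^c=I$ and $D^c=0$. Give radius $r$ to the off-diagonal entries $x$ in the first row of $A$ and to the off-diagonal entries $y$ in the last column of $D$. Give radius zero to all other entries. Let $\mathbf F$ be the point matrix with an $h$-by-$h$ block $G$ in its lower left corner and zeros elsewhere. Substitution gives
$$X_{1n}=-2x^\top Gy,\qquad R^*_{1n}=2r^2\sum_{i,j}|G_{ij}| .$$
This is the bilinear embedding mentioned in the introduction. For a Hadamard matrix $G$ we have $H^\Delta_{1n}\le2r^2h^{3/2}$ and $R^*_{1n}=2r^2h^2$. So the Krawczyk enclosure overestimates by at least $\sqrt{n-1}$, although all $a_i-d_j$ equal one.

## 4 Conclusion

We studied the systems with diagonal midpoints on which the methods of [2] operate. Unless P = NP, no polynomial-time counterpart of the Hansen–Bliek–Rohn formula exists for them, even up to a factor $1.001^n$. Under the same assumption, for strictly triangular radii and $n\le m\le n^2$, the logarithm of the best polynomial-time overestimation factor lies between $n\log1.001$ and $O(n\log n)$. For (1) with all $a_i-d_j$ of one sign and $\varrho(\mathcal K)<1$, the worst-case factor of the Krawczyk enclosure has order $\sqrt n$.

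The lower bound uses real intervals and midpoints with polynomially many digits. We leave open whether it extends to complex discs, and whether the factor $m^{O(n)}$ can be attained without triangularity.
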